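\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\la}{\lambda}
\newcommand{\ga}{\gamma}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Ht}{Ht}
\DeclareMathOperator{\den}{den}
\DeclareMathOperator{\covol}{covol}
\DeclareMathOperator{\diag}{diag}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Conjecture}{Conjecture}
\newtheorem{Remark}{Remark}

\title{Absorbing games with payoffs $0$ and $1$\\ and prescribed algebraic values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
How many actions does a game written with the symbols of the Big Match, $0$, $1$, $0^*$ and $1^*$, need in order to have a given algebraic number $\al\in(0,1)$ as its limit value? We determine this number, for every $\al$ of degree $d$, up to a factor $O(\sqrt{\log 2d})$. When $d$ is bounded and $\al$ stays away from $0$ and $1$, the answer is
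\[(2+o(1))\,\frac{\log H}{\log\log H}\]
as the height $H$ of $\al$ tends to infinity. For $H\geq\max(16,d^d)$, the worst case over all $\al\in[\frac13,\frac23]$ of degree at most $d$ and height at most $H$ has order $\log H/\log\log H+\sqrt{d\log H}$.
\end{abstract}

\section{Introduction}
What is the simplest absorbing game with a given limit value? Oliu-Barton \cite{OB23} found a $3\times3$ game with deterministic transitions and payoffs in $\{0,1,2\}$ whose limit value is irrational. He also showed that a rational game with deterministic transitions needs three actions per player to have such a value. Asadi and Chatterjee \cite{AC26} have since proved that every real algebraic number of degree $d$ is the limit value of a rational $d\times d$ absorbing game. In their games, the number is encoded in rational payoffs and absorption probabilities, which must become more complicated as the number does.

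In this paper we keep the transitions deterministic and allow only the payoffs $0$ and $1$, so that the number of actions is the only resource. We show that every algebraic number in $(0,1)$ is still a limit value, and we bound the least number of actions from above and from below. For numbers of bounded degree in a compact subinterval of $(0,1)$, the two bounds are asymptotically equal.

\paragraph{Binary games.} A \emph{binary game} is a square matrix with entries in $\{0,1,0^*,1^*\}$. At each stage Player 1, who maximizes, picks a row, and Player 2 simultaneously picks a column. The selected entry is the stage payoff. If it carries a star, it is also the payoff of all later stages. The best known example is the Big Match \cite{BF68},
\[\begin{bmatrix}1^*&0^*\\ 0\phantom{^*}&1\phantom{^*}\end{bmatrix}.\]
The $\la$-discounted value $v_\la$ converges as $\la\to0$ \cite{kohlberg74}, and its limit is the \emph{limit value}. We write $n(\al)$ for the least $n$ such that some $n\times n$ binary game has limit value $\al$.

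\paragraph{Algebraic numbers.} The minimal polynomial of an algebraic number is taken with coprime integer coefficients. The \emph{height} of the number is the largest absolute value of these coefficients. Thus the height of a reduced fraction in $(0,1)$ is its denominator. Logarithms are in base $2$.

\paragraph{Literature.} The limit value of a rational $n\times n$ absorbing game has degree at most $n$ \cite{OB21}. Oliu-Barton and Vigeral \cite{OBV23} showed that this degree is attained, and stated the conjecture that was proved in \cite{AC26}. As in \cite{OB23,AC26}, we certify a value by a pair of equalizing strategies. As in \cite{AC26}, these strategies come from the left and right eigenvectors of a multiplication operator, written in a suitable rational basis. That basis is found there by density, whereas we need one of controlled height. We obtain it by an averaging argument in the spirit of the Minkowski--Hlawka theorem \cite{siegel45}.

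Simulating numerical payoffs by binary expansions in win--lose games is an idea of Abbott, Kane and Valiant \cite{AKV05}. That matrices of order $n$ with bounded entries can produce numbers as large as $n^{(1/2-o(1))n}$ through their inverses goes back to H{\aa}stad \cite{hastad94} and Alon and V\~u \cite{AV97}; see \cite{HIPT13} for consequences on optimal strategies in matrix games. The recent preprints \cite{P1,P2} construct binary linear systems with prescribed determinants. In particular, \cite[Lemma 6.8]{P2} uses Hadamard blocks to generate large radices, as our Lemma~\ref{lem:binary} does.

\section{Main results}
We begin with three obstructions.

\begin{Theorem}\label{thm:lower}
If $\al\in(0,1)$ is the limit value of an $n\times n$ binary game, then $\al$ is algebraic of degree at most $n$ and height at most $(16n)^{n/2}$, and $\min(\al,1-\al)\geq 1/n$.
\end{Theorem}

Our main theorem is an approximate converse.

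\begin{Theorem}\label{thm:upper}
For every $\ep>0$ there is a constant $C_\ep$ with the following property. Let $\al\in(0,1)$ be algebraic of degree $d$ and height at most $H$, where $H\geq16$. Then $\al$ is the limit value of an $n\times n$ game with entries in $\{0,0^*,1^*\}$, where
\[n\leq(2+\ep)\frac{\log H}{\log\log H}+\frac{1+\ep}{\min(\al,1-\al)}+C_\ep\sqrt{d\log H+d^2\log d}\,.\]
This game has fewer than $9d$ entries without a star, and $|v_\la-\al|\leq\la$ for all $\la\in(0,1]$.
\end{Theorem}

No assumption is made on the distance between $\al$ and its conjugates. The next statement says how sharp the bound is.

\begin{Theorem}\label{thm:sharp}
There are absolute constants $c,C>0$ such that the following hold.
\begin{itemize}
\item[(a)] Let $\al$ range over algebraic numbers in a fixed compact subinterval of $(0,1)$, with height $H\to\infty$ and degree $d=o(\log H/(\log\log H)^2)$. Then
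\[n(\al)=(2+o(1))\frac{\log H}{\log\log H}\,.\]
\item[(b)] Let $d\geq1$ and $H\geq\max(16,d^d)$. The maximum of $n(\al)$ over all $\al\in[\frac13,\frac23]$ of degree at most $d$ and height at most $H$ lies between $c$ and $C$ times
\[\frac{\log H}{\log\log H}+\sqrt{d\log H}\,.\]
\item[(c)] Let $\al\in(0,1)$ be algebraic of degree $d$, and let $H$ be the larger of $16$ and its height. Then $c\mu\leq n(\al)\leq C\mu\sqrt{\log 2d}$, where
\[\mu=\max\left\{d,\ \frac{\log H}{\log\log H},\ \frac1{\min(\al,1-\al)}\right\}.\]
\end{itemize}
\end{Theorem}

\begin{Remark}
After an affine change of payoffs, every real algebraic number is the limit value of an integer matrix with stars in which only two integers appear.
\end{Remark}

\begin{Remark}
The substance of Theorem~\ref{thm:upper} is the size of the game. Rational lotteries over $0$, $0^*$ and $1^*$ can always be replaced by circulant blocks, but this multiplies the number of actions by a common denominator. For a fraction with denominator $H$, a single such block has $H$ actions.
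\end{Remark}

When $H<d^d$, the worst case is determined only up to the factor in (c). We expect that it is the upper bound that can be improved.

\begin{Conjecture}
Theorem~\ref{thm:upper} holds with $d^2$ in place of $d^2\log d$.
\end{Conjecture}

\section{Proofs}
\subsection{Notation and useful known results}
Constants in $O(\cdot)$ are absolute. We write $\one$ for an all-ones vector, $J$ for an all-ones matrix, $e_i$ for a coordinate vector, and $\|\cdot\|$ for the Euclidean norm of a vector or of the list of entries of a matrix.

\paragraph{Games.} In a binary game with payoffs $g_{ij}$, let $\omega_{ij}=1$ if the entry $(i,j)$ has a star, and $\omega_{ij}=\la$ otherwise. The discounted payoff of a stationary pair $(x,y)$ is
\begin{equation}\label{eq:payoff}
\ga_\la(x,y)=\frac{\sum_{i,j}x_iy_j\omega_{ij}g_{ij}}{\sum_{i,j}x_iy_j\omega_{ij}}\,,
\end{equation}
and $v_\la=\max_x\min_j\ga_\la(x,j)=\min_y\max_i\ga_\la(i,y)$ by \cite{shapley53}. Hence the matrix game $W_\la(z)=(\omega_{ij}(g_{ij}-z))_{ij}$ has value $0$ at $z=v_\la$. Transposing the game and replacing each $g_{ij}$ by $1-g_{ij}$ turns $v_\la$ into $1-v_\la$. We call this \emph{exchanging the players}.

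By Shapley and Snow \cite{SS50}, a matrix game with value $0$ has a singular square submatrix whose cofactor matrix is a nonzero multiple of $xy^\top$, for some probability vectors $x$ and $y$.

\paragraph{Polynomials.} The Mahler measure of $P=a\prod_{i=1}^d(t-\al_i)$ is $M(P)=|a|\prod_i\max(1,|\al_i|)$. It is multiplicative, it is at least $1$ for nonzero integer polynomials, and it is at most $\max_{|z|=1}|P(z)|$. If $H$ is the largest absolute value of a coefficient of $P$, then $2^{-d}H\leq M(P)\leq\sqrt{d+1}\,H$. See \cite[Section 1.6]{BG06}.

\paragraph{Lattices.} By Korkine--Zolotarev reduction \cite{LLS90}, every Euclidean lattice $\Lambda$ of rank $N$ has a basis such that
\begin{equation}\label{eq:KZ}
\|b_1\|\cdots\|b_N\|\leq N^N\covol(\Lambda)\,.
\end{equation}

\paragraph{Height of a matrix.} For a square matrix $T$, let $\wedge T$ be the direct sum of its exterior powers. Its blocks list all the minors of $T$, including the empty minor $1$. By the Cauchy--Binet formula, $\wedge(ST)=(\wedge S)(\wedge T)$ and $\|{\wedge T}\|^2=\det(I+T^\top T)$. For rational $T$, let $\den(T)$ be the least common denominator of the minors, and set
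\[\Ht(T)=\den(T)\,\|{\wedge T}\|\,.\]
This is Schmidt's height \cite{schmidt67} of the graph of $T$. It satisfies $\Ht(ST)\leq\Ht(S)\Ht(T)$, and it is unchanged by signed permutations of rows or columns. Moreover, $\den(T)$ is invariant under conjugation by $GL_N(\ZZ)$.

\subsection{Proof of Theorem \ref{thm:lower}}
For the degree and the height we follow the method of \cite{OB21}. For each $\la$, take a Shapley--Snow submatrix of $W_\la(v_\la)$. Its determinant, as a function of $z$, vanishes at $v_\la$. The derivative at that point is a nonzero multiple of $\sum x_iy_j\omega_{ij}>0$. The same rows and columns are selected along some sequence $\la\to0$, and the corresponding minor is a nonzero polynomial $F\in\ZZ[\la,z]$.

Let $F_0(z)$ be the coefficient of the lowest power of $\la$ in $F$. Dividing $F(\la,v_\la)=0$ by this power and passing to the limit gives $F_0(\al)=0$. So $\al$ has degree at most $n$. Hadamard's inequality gives $|F(\la,z)|\leq(2\sqrt n)^n$ for complex $|\la|=|z|=1$, and by Cauchy's formula $F_0$ satisfies the same bound on the unit circle. The minimal polynomial of $\al$ divides $F_0$ in $\ZZ[z]$, so the height of $\al$ is at most $2^nM(F_0)\leq(16n)^{n/2}$.

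Suppose now that $\al<\beta<1/n$. Fix $\la\in(0,1)$ with $v_\la\leq\beta$, and an optimal stationary strategy $y$ of Player 2. For each row $i$, let $a_i$ and $b_i$ be the maxima of $y_j\omega_{ij}$ over the columns with $g_{ij}=1$ and with $g_{ij}=0$, respectively (an empty maximum is $0$). If $a_i>0$, the row has at most $n-1$ zero payoffs, and $\ga_\la(i,y)\leq\beta$ yields $(1-\beta)a_i\leq\beta(n-1)b_i$. So for every $i$,
\[a_i\leq\rho\, b_i,\qquad\text{where }\rho=\frac{(n-1)\beta}{1-\beta}<1\,.\]
Also $b_i>0$, since $a_i$ and $b_i$ cannot both vanish. At the discount rate $\la^s$, let Player 2 play proportionally to $(y_j^s)_j$. By \eqref{eq:payoff}, row $i$ earns at most $n(a_i/b_i)^s\leq n\rho^s$. Letting $s\to\infty$ gives $\al=0$, a contradiction. Hence $\al\geq1/n$, and exchanging the players gives $1-\al\geq1/n$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm:upper}}
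We proceed in five steps. Steps 1 and 2 make $\al$ an eigenvalue of a rational matrix of small height, with eigenvectors of a prescribed shape. Step 3 encodes a rational matrix by a small matrix of zeros and ones. Step 4 turns such a matrix into a game, and Step 5 combines the four. Auxiliary notation is local to each step.

\paragraph{Step 1: a well-conditioned eigenvalue.} The companion matrix of $\al$ has small height, but its left and right eigenvectors are almost orthogonal when a conjugate is very close to $\al$. We remedy this by adding further eigenvalues.

\begin{Lemma}\label{lem:eigen}
Let $\al$ be a real algebraic number of degree $d$ and height at most $H$. There are an integer $N\in[5d,9d)$, a matrix $T\in\QQ^{N\times N}$ and vectors $x,y\in\RR^N$ such that $Ty=\al y$, $T^\top x=\al x$, $x\cdot y=1$, and
\[\Ht(T)\leq N^{O(N)}H,\qquad \|x\|\,\|y\|\leq N^{O(N)}\,.\]
\end{Lemma}
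\textbf{Proof.} Let $P=a\prod_i(t-\al_i)$, with $a\geq1$, be the minimal polynomial of $\al$, and let $m_i=\max(1,|\al_i|)$. Let $k$ be the power of $2$ in $[2d,4d)$, and put $N=d+2k$.

\medskip\noindent\textit{An auxiliary polynomial.} One of the $d+1$ integers $2d+1,\dots,3d+1$, say $\rho$, is at distance at least $\frac12$ from every $|\al_i|$. The polynomial $R=t^k+\rho^k$ is irreducible over $\QQ$, being a rescaled cyclotomic polynomial, and
\begin{equation}\label{eq:R}
|R(\al_i)|\geq\big|\rho^k-|\al_i|^k\big|\geq\tfrac12\max(\rho,|\al_i|)^{k-1}>d\,m_i^{2d-2}\,.
\end{equation}
In particular $P$ and $R$ are coprime. Put $\sigma=a^{-(k-d+1)/d}$ and $s_i=d\,\sigma\, m_i^{2d-2}$. For $s>0$, let $X$ be the finite set of $f\in\ZZ[t]$ of degree less than $d+k$ such that
\[|f(\al_i)|\leq s_i\ \text{ for all }i,\qquad |f(\beta)|\leq s\ \text{ for all roots $\beta$ of }R\,.\]

\noindent\textit{The set $X$ contains no nonzero multiple of $R$.} Such a multiple would be $f=Rf_1$ with $0\neq f_1\in\ZZ[t]$ and $\deg f_1<d$. The resultant of $P$ and $f_1$ is a nonzero integer, so $\prod_i|f_1(\al_i)|\geq a^{-(d-1)}\geq\sigma^d$. With \eqref{eq:R}, this gives $\prod_i|f(\al_i)|>\prod_is_i$, which is impossible.

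\medskip\noindent\textit{For large $s$, the set $X$ spans the polynomials of degree less than $d+k$.} Let $\Omega_j=\ZZ+\ZZ\al+\dots+\ZZ\al^j$. For $j\geq d$, the cyclic group $\Omega_j/\Omega_{j-1}$ has order $a$. Indeed $a\al^j\in\Omega_{j-1}$, and by Gauss's lemma $a$ divides the leading coefficient of every integer polynomial vanishing at $\al$. So in the coordinates given by $1,\al,\dots,\al^{d-1}$, the lattice $\Omega_k$ has covolume $\sigma^d$. By Minkowski's theorem it has a nonzero element whose coordinates lie in $[-\sigma,\sigma]$. Write this element as $f_0(\al)$, with $f_0\in\ZZ[t]$ of degree at most $k$. Then $|f_0(\al_i)|\leq d\,\sigma\, m_i^{d-1}$ for all $i$. The $d+k$ polynomials $t^jf_0$ ($0\leq j<d$) and $t^jP$ ($0\leq j<k$) are linearly independent, and they belong to $X$ once $s$ is large.

\medskip\noindent\textit{A lattice without short vectors.} For $Q\in\{P,R\}$, let $E_Q$ be the real space of complex functions on the roots of $Q$ that commute with conjugation, with the $\ell^2$ norm. Evaluation identifies it with $\RR[t]/(Q)$. In any product of these spaces, let $U$ be the unit ball of the supremum norm. It is a product of segments of length $2$ and discs of area $2\pi$, so its volume in dimension $r$ is at most $3^r$.

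Let $\mathcal O\subset E_R$ be the lattice $\ZZ[t]/(R)$, and let $\Delta'$ be its covolume. Every nonzero element of $\mathcal O$ has supremum norm at least $1$, since the product of its values is a nonzero integer. Fix $s$ so large that $X$ spans and $|X|\geq\Delta'$. This is possible because every integer multiple of $P$ eventually enters $X$. Define $\delta\in(0,1)$ by $(3\delta)^k|X|=\Delta'$, and set
\[\phi(f)=\big((f(\al_i)/s_i)_i,\ (f(\beta)/s)_\beta\big)\in E_P\times E_R\,.\]

The map $\phi$ sends the integer polynomials of degree less than $d+k$ onto a full lattice, of covolume $\Delta$ say. This lattice has $d+k$ independent points in $U$, so it has a fundamental domain inside $(d+k)U$. The translates of this domain by $\phi(X)$ are disjoint and lie in $(d+k+1)U$. Therefore
\begin{equation}\label{eq:count}
|X|\,\Delta\leq(3N)^{d+k}\,.
\end{equation}

For $0\neq f\in X$, multiplication by $f$ is invertible on $E_R$, because $R$ is irreducible and does not divide $f$. It thus induces a surjective endomorphism of the torus $E_R/\mathcal O$, which preserves the Haar probability. For a uniformly distributed $u$ in this torus, the event $uf\in\mathcal O+\delta U$ then has probability at most $(3\delta)^k/\Delta'=1/|X|$. There are $|X|-1$ such events, so some $u\in E_R$ avoids them all. Define
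\[\Lambda=\Big\{\Big(\phi(f),\ \frac{f'+uf}{\delta}\Big):\ f\in\ZZ[t],\ \deg f<d+k,\ f'\in\mathcal O\Big\}\,,\]
a full lattice in the $N$-dimensional space $E=E_P\times E_R\times E_R$.

We have $\Lambda\cap U=\{0\}$. Indeed, a point of $\Lambda\cap U$ has $f\in X$. Then $f=0$ by the choice of $u$, and $f'=0$ because $\delta<1$. Moreover, by \eqref{eq:count},
\[\covol(\Lambda)=\Delta\Delta'\delta^{-k}=3^k|X|\,\Delta\leq N^{O(N)}\,.\]

\noindent\textit{The matrix.} Fix orthonormal coordinates on $E$. Let $B$ be the matrix whose columns form a basis of $\Lambda$ satisfying \eqref{eq:KZ}. Each column has norm at least $1$, and the product of these norms is at most $N^{O(N)}$. By Hadamard's inequality, all minors of $B$ are at most $N^{O(N)}$ in absolute value. Since \eqref{eq:KZ} also gives $|\det B|\geq N^{-N}$, Jacobi's formula for complementary minors gives a bound of the same form for $B^{-1}$.

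Let $\Theta$ be multiplication by $t$ on $E$, and let $T=B^{-1}\Theta B$. The operator $\Theta$ is normal. Its singular values are the $|\al_i|$ and $\rho$, the latter repeated $2k$ times. Hence
\[\|{\wedge T}\|\leq N^{O(N)}\|{\wedge\Theta}\|\leq N^{O(N)}\prod_im_i\,.\]
In terms of $(f,f')$, the operator $\Theta$ is multiplication by $t$ modulo $PR$ and modulo $R$. In the basis of $\Lambda$ given by monomials, its matrix is integral except for one column, whose entries lie in $\frac1a\ZZ$. So $T$ is rational and $\den(T)$ divides $a$. It follows that $\Ht(T)\leq N^{O(N)}M(P)\leq N^{O(N)}H$.

Finally, let $e\in E$ be the indicator of the real root $\al$ in the factor $E_P$. Then $\|e\|=1$ and $\Theta e=\Theta^\top e=\al e$. Take $y=B^{-1}e$ and $x=B^\top e$.\hfill$\square$

\paragraph{Step 2: moving the eigenvectors.} The bound on $\|x\|\,\|y\|$ lets us prescribe the signs of both eigenvectors at a small cost in height.

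\begin{Lemma}\label{lem:shape}
Let $\al$, $H$ and $N$ be as in Lemma~\ref{lem:eigen}, and let $1/\theta\geq N$ be an integer. There is a matrix $T\in\QQ^{N\times N}$ with $\Ht(T)\leq N^{O(N)}\theta^{-O(1)}H$ which has, for the eigenvalue $\al$, a right eigenvector $(1,y_2,\dots,y_N)$ and a left eigenvector $(1,-x_2,\dots,-x_N)$ with $x_i,y_i\in(0,2\theta)$ for all $i\geq2$.
\end{Lemma}
\textbf{Proof.} Start from $T,x,y$ given by Lemma~\ref{lem:eigen}. After permuting coordinates and rescaling, we have $y_1=\|y\|_\infty=1$, $x\cdot y=1$ and $\|x\|\leq\kappa$, for an integer $\kappa$ with $N\leq\kappa\leq N^{O(N)}$. Let $Q=\kappa^{c}/\theta$, where $c$ is a large absolute integer. Round $x,y$ to nearest points $\tilde x,\tilde y$ of $\frac1Q\ZZ^N$. Then $\tilde y_1=1$ and $\tilde x\cdot\tilde y\in[\frac12,\frac32]$. Put
\[u=(1,\theta,\dots,\theta),\qquad w=(1,-\theta,\dots,-\theta),\]
so that $w\cdot u\in[\frac12,1]$.

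For vectors $\xi,\zeta$ with $\zeta_1=1$ and $\xi\cdot\zeta\neq0$, the matrix
\[V(\xi,\zeta)=\big(I+(\zeta-e_1)e_1^\top\big)\Big(I-\frac{e_1(\xi-\xi_1e_1)^\top}{\xi\cdot\zeta}\Big)\]
satisfies $Ve_1=\zeta$ and $\xi^\top V=(\xi\cdot\zeta)e_1^\top$. Hence $\Gamma=V(w,u)V(\tilde x,\tilde y)^{-1}$ satisfies
\[\Gamma\tilde y=u,\qquad\tilde x^\top\Gamma^{-1}=\frac{\tilde x\cdot\tilde y}{w\cdot u}\,w^\top.\]
Each of $\Gamma$ and $\Gamma^{-1}$ is a product of four matrices of the form $I+ve_1^\top$ or $I+e_1v^\top$ with $v_1=0$. In each factor the $v_i$ are $O(\kappa)$ and have a common denominator at most $2Q^2$, and every minor is $0$, $\pm1$ or some $\pm v_i$. Thus $\Ht(\Gamma^{\pm1})\leq2^{O(N)}Q^{O(1)}$, and $\Gamma T\Gamma^{-1}$ has the required height.

Also $\|\Gamma^{\pm1}\|\leq\kappa^{O(1)}$, with an exponent that does not depend on $c$. So for $c$ large, the eigenvectors $\Gamma y$ and $x^\top\Gamma^{-1}$, divided by their first coordinates, are within $\theta/2$ of $u$ and $w^\top$ in every coordinate.\hfill$\square$

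\paragraph{Step 3: from rational entries to zeros and ones.} The constant $2$ of Theorem~\ref{thm:upper} appears here: one digit in a large base will cost two unknowns.

\begin{Lemma}\label{lem:binary}
Let $S\in\QQ^{N\times N}$ with $N\geq5$, and let $L\geq\log(N^N\Ht(S))$. Then $S=FZ^{-1}E$ for some matrices $E,F,Z$ with entries in $\{0,1\}$, where $Z$ is invertible and, for every $\ep>0$, its order is at most
\[(2+\ep)\frac L{\log L}+C_\ep\sqrt{NL}\,.\]
\end{Lemma}
\textbf{Proof.} Consider the lattice of integer vectors in the row space of $(S\mid-I)$. The maximal minors of a basis are coprime integers and, up to signs, they are proportional to the minors of $S$. So the covolume of this lattice is $\Ht(S)$. By \eqref{eq:KZ}, it has a basis $r_1,\dots,r_N$ with $\sum_i\log\|r_i\|\leq L$. Given $u\in\RR^N$, the system
\begin{equation}\label{eq:system}
s_i=u_i,\qquad r_i\cdot s=0\qquad(1\leq i\leq N)
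\end{equation}
in $s\in\RR^{2N}$ has the unique solution $s=(u,Su)$. We rewrite it with coefficients in $\{0,1\}$, always adding as many equations as unknowns.

Let $m=2^b$, with an integer $b\geq1$ to be chosen, and let $\ell_i=\lfloor\log\|r_i\|/b\rfloor$. Write $r_i=\sum_{l=0}^{\ell_i}m^lr_{il}$, where the vectors $r_{il}$ have integer entries in $(-m,m)$. Replace the equation $r_i\cdot s=0$ by
\begin{equation}\label{eq:horner}
c_{il}-m\,c_{i,l+1}-r_{il}\cdot s=0\qquad(0\leq l\leq\ell_i),
\end{equation}
where $c_{i1},\dots,c_{i\ell_i}$ are new unknowns and $c_{i0}=c_{i,\ell_i+1}=0$. These equations determine the new unknowns from $s$, and they are solvable exactly when $r_i\cdot s=0$. There are at most $L/b$ unknowns $c_{il}$ in all.

\medskip\noindent\textit{The terms $-r_{il}\cdot s$.} Given an unknown $z$, the equations $z+z'=0$, $z+z''=0$ and $z'+z''+z'''=0$ create unknowns equal to $-z$ and $2z$. With $O(Nb)$ unknowns we thus obtain $\pm2^js_k$ for all $0\leq j<b$ and $k\leq2N$. Each $-r_{il}\cdot s$ is a sum of distinct unknowns of this kind.

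\medskip\noindent\textit{The terms $-m\,c_{i,l+1}$.} Let $D$ be the symmetric matrix indexed by the $4m-1$ nonzero vectors of $\mathbb F_2^{b+2}$ whose entries are their scalar products, read as the integers $0$ and $1$. Each row has $2m$ ones, and two distinct rows have $m$ ones in common. So $D\one=2m\one$ and $D^2=m(I+J)$.

Split the unknowns $c_{il}$ into vectors of length $4m-1$, padding the last one with zeros. For each such vector $c$, add a vector of unknowns $w$ and three unknowns $\tau,\tau',\tau''$, subject to
\[w+Dc=0,\qquad\tau+\tau''=0,\qquad\tau'+\tau''=0,\qquad\tau+\tau'+\one\cdot w=0\,.\]
Then $\tau=m(\one\cdot c)$ and $Dw+\tau\one=-mc$. So each coordinate of $-mc$ is a sum of distinct unknowns among $w$ and $\tau$.

\medskip
Substitute these two kinds of sums into \eqref{eq:horner}. We obtain a square system $Z\xi=Eu$ in which $Z$ and $E$ have entries in $\{0,1\}$. Like \eqref{eq:system}, it has a unique solution for every $u$, and the coordinates of $Su$ are among those of $\xi$. Hence $S=FZ^{-1}E$, where $F$ selects these coordinates. The order of $Z$ is at most
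\[\frac{2L}b+O\Big(\frac L{b\,2^b}+2^b+Nb\Big)\,.\]

Let $b$ be the integer part of $\min\{\sqrt{L/N},\ \log L-2\log\log L\}$, or $1$ if this is larger. Since $N\leq L$, bounded values of $L$ are covered by $C_\ep$, and we may assume that $L$ is large. Then $Nb\leq\sqrt{NL}$ and $2^b\leq L/\log^2L$. If the minimum is attained by the first term, then $L/b=O(\sqrt{NL})$. Otherwise $2L/b=(2+o(1))L/\log L$ and $L/(b2^b)=O(\log L)$. The bound follows in both cases.\hfill$\square$

\paragraph{Step 4: completing a matrix to a game.} The solutions of the systems above have arbitrary signs and sizes. The next lemma replaces them by mixed actions, and adds only a few rows and columns.

\begin{Lemma}\label{lem:game}
Let $0<\al\leq\frac12$, and let $G$ be an $n\times n$ matrix with entries in $\{0,1,\al\}$, where $\al$ occurs only on the diagonal. Let $\eta=2^{-p}$, where $p$ is a positive integer with $2^p\geq256\,n(p+1)$. Suppose that $x,y\in\RR^n$ satisfy
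\[Gy=G^\top x=e_1,\qquad y_1=1/\al,\qquad x_i,y_i\in[0,\eta)\ \text{ whenever }G_{ii}=\al\,.\]
Then there is a binary game of order at most $n+1/\al+O(p^3)$ such that $|v_\la-\al|\leq\la$ for all $\la$. It has one entry without a star for each entry $\al$ of $G$, and the payoffs of these entries may be chosen freely in $\{0,1\}$.
\end{Lemma}
\textbf{Proof.} We call the sum of the coordinates of a vector its \emph{mass}. Let $\delta$ be the power of $\frac12$ with
\[\frac1{256(p+1)}<\delta\leq\frac1{128(p+1)}\,.\]
Then $n\eta\leq\delta$ and $\delta\in\eta\ZZ$.

\medskip\noindent\textit{Small nonnegative vectors.} Round $x,y$ down to $\tilde x,\tilde y\in\eta\ZZ^n$, and put $X=x-\tilde x$ and $Y=y-\tilde y$. Whenever $G_{ii}=\al$, we have $\tilde x_i=\tilde y_i=0$. Consequently $GY=e_1-G\tilde y$ and $G^\top X=e_1-G^\top\tilde x$ belong to $\eta\ZZ^n$, and
\[\frac1\al-X^\top GY=\tilde x_1+\tilde y_1-\tilde x^\top G\tilde y\in\eta^2\ZZ\,.\]
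The remainder of this number modulo $\delta^2$ can be written $\delta c'+\eta c''$ with $c',c''\in\eta\ZZ\cap[0,\delta)$. Replace $G$ by $\diag(G,1,1)$, $X$ by $(X,\delta,\eta)$, and $Y$ by $(Y,c',c'')$. Now $X$ and $Y$ are nonnegative with mass at most $3\delta$, the coordinates of $GY$ and $G^\top X$ lie in $\eta\ZZ\cap[0,3\delta]$, and
\begin{equation}\label{eq:mass}
\frac1\al-X^\top GY\in\delta^2\ZZ,\qquad0\leq X^\top GY\leq9\delta^2\,.
\end{equation}

\noindent\textit{A block generating powers of two.} Let
\[w=(w_0,\dots,w_{p+1})=\big(\tfrac12,\ \tfrac12,\tfrac14,\dots,2^{-p},\ 2^{-p}\big)\,,\]
which has mass $\frac32$. Every element of $\eta\ZZ\cap[0,1]$ is a sum of distinct coordinates of $w$. So there are matrices $A,B$ with entries in $\{0,1\}$ such that
\[Aw=\one-GY,\qquad Bw=\one-G^\top X\,.\]
For $0\leq l\leq p$, let $f_l=e_{l+1}-(w_{l+1}/w_l)e_l$, a vector orthogonal to $w$. Let $D$ be the matrix whose $2(p+1)$ rows are $\frac23\one\pm\frac13f_l$. Its entries are multiples of $\frac16$ in $[0,1]$, and $Dw=\one$.

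We claim that for all $\sigma\in[\frac14,1]$ and $t\in[0,3\delta]^{p+2}$ there is a vector $\xi\geq0$ with $D^\top\xi=\sigma\one-t$. Let $\bar t=\frac23\,w\cdot t$ and $r=\bar t\one-t$. Then $r\cdot w=0$, $\|r\|_\infty\leq3\delta$ and $\sigma-\bar t\geq\frac15$. Comparing coordinates shows that
\[r=\sum_{l=0}^p\rho_lf_l,\qquad\text{where }\rho_l=\frac1{w_{l+1}}\sum_{j>l}w_jr_j\,.\]
Since $\sum_{j>l}w_j\leq2w_{l+1}$, we have $|\rho_l|\leq6\delta\leq\frac1{10(p+1)}$. The claim follows by giving the row $\frac23\one\pm\frac13f_l$ the nonnegative weight
\[\frac32\Big(\frac{\sigma-\bar t}{2(p+1)}\pm\rho_l\Big)\,.\]

\noindent\textit{Equalizing vectors of mass $1/\al$.} Let $k=\lfloor1/\al\rfloor-2\geq0$, and define $\varphi$ by
\[\tfrac94\varphi=3+k-\tfrac1\al+X^\top GY\,.\]
By \eqref{eq:mass}, the right-hand side belongs to $\delta^2\ZZ\cap(0,\frac98]$. So $\varphi\in(0,\frac12]$, and $\sigma=1-\frac32\varphi$ lies in $[\frac14,1]$. The claim provides $\xi,\xi'\geq0$ with
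\[D^\top\xi=\sigma\one-B^\top Y,\qquad D^\top\xi'=\sigma\one-A^\top X\,.\]
Consider the square matrix and the nonnegative vectors
\[\widehat G=\begin{bmatrix}D&0&0&0\\ A&G&0&0\\ \varphi J&B^\top&D^\top&0\\ 0&0&0&I_k\end{bmatrix},\qquad
\widehat X=\begin{bmatrix}\xi'\\ X\\ w\\ \one\end{bmatrix},\qquad
\widehat Y=\begin{bmatrix}w\\ Y\\ \xi\\ \one\end{bmatrix}.\]
Block multiplication gives $\widehat G\widehat Y=\one$ and $\widehat G^\top\widehat X=\one$. So both vectors have mass $\widehat X^\top\widehat G\widehat Y$. As $Dw=\one$, the mass of $\xi$ is
\[w\cdot D^\top\xi=\tfrac32\sigma-(Bw)\cdot Y=\tfrac32\sigma-\one\cdot Y+X^\top GY\,.\]
The mass of $\widehat Y$ is therefore $3-\frac94\varphi+X^\top GY+k=1/\al$.

\medskip\noindent\textit{Removing the fractions.} The entries of $D$ and $\varphi J$ are multiples of $1/q$, where $q=18/\delta^2=O(p^2)$. Replace each of the $3p+4$ rows in the first and third block rows by $q$ copies, dividing its weight in $\widehat X$ equally among them. Do the same for the first and third block columns and $\widehat Y$. Where a copied row meets a copied column, replace the resulting block of entries $j/q$ by a $q\times q$ circulant matrix of zeros and ones with $j$ ones in each line. The two equations and the masses are preserved. The new matrix $\widehat G$ has order $n+2+k+q(3p+4)$, and its only entries outside $\{0,1\}$ are the entries $\al$ of $G$.

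\medskip\noindent\textit{The game.} Put a star on every entry $0$ or $1$ of $\widehat G$, and replace each entry $\al$ by a payoff $0$ or $1$ without a star. The probability vector $\pi=\al\widehat Y$ satisfies $\sum_j\pi_j(\widehat G_{ij}-\al)=0$ for every row $i$. Entries equal to $\al$ do not contribute to this sum, so
\[\sum_{j:\ (i,j)\text{ has a star}}\pi_j(g_{ij}-\al)=0\,.\]
Row $i$ has at most one entry without a star, and the column of such an entry has probability at most $\al\eta\leq\frac12$. By \eqref{eq:payoff}, $|\ga_\la(i,\pi)-\al|\leq\la$. In the same way, $|\ga_\la(\al\widehat X,j)-\al|\leq\la$ for every column $j$. Hence $|v_\la-\al|\leq\la$.\hfill$\square$

\paragraph{Step 5: conclusion.} We may assume $\ep\leq1$. It is enough to treat $\al\leq\frac12$ by Lemma~\ref{lem:game}. For $\al>\frac12$, we then realize $1-\al$ with payoff $1$ in the entries without a star, and exchange the players.

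Let $N$ be as in Lemma~\ref{lem:eigen}, and set
\[h=\log H,\qquad h'=h+N\log N,\qquad p=\lceil2\log h'\rceil+p_0,\qquad\eta=2^{-p},\]
where $p_0$ is a large absolute integer. Apply Lemma~\ref{lem:shape} with $1/\theta=\lceil2/(\al\eta)\rceil\geq N$. With the resulting $T$, $x_i$ and $y_i$, define
\[x=(1,x_2,\dots,x_N),\qquad y=(1,y_2,\dots,y_N),\]
\[\Sigma=\diag(-1,1,\dots,1),\qquad S=\Sigma T,\qquad\Delta=\diag(0,\al,\dots,\al)\,.\]
Then $\Delta-S=\Sigma(\al I-T)+\al e_1e_1^\top$. Since $x^\top\Sigma$ is a left eigenvector of $T$ for $\al$,
\[(\Delta-S)y=\al e_1,\qquad(\Delta-S)^\top x=\al e_1\,.\]

As $\Ht(S)=\Ht(T)$, Lemma~\ref{lem:binary} applies to $S$ with
\[L=h+C_0\big(N\log N+p+\log(1/\al)\big)\,,\]
for an absolute constant $C_0\geq1$ that does not depend on $p_0$. Write $S=FZ^{-1}E$ accordingly, and put
\[G=\begin{bmatrix}\Delta&F\\ E&Z\end{bmatrix},\qquad
x'=\frac1\al\begin{bmatrix}x\\ -(FZ^{-1})^\top x\end{bmatrix},\qquad
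y'=\frac1\al\begin{bmatrix}y\\ -Z^{-1}Ey\end{bmatrix}.\]
Then $Gy'=G^\top x'=e_1$ and $y'_1=1/\al$. The entries of $G$ equal to $\al$ are the $G_{ii}$ with $2\leq i\leq N$, and for these indices $0<x'_i,y'_i<2\theta/\al\leq\eta$.

It remains to check the condition on $p$ in Lemma~\ref{lem:game}. Cauchy's bound on roots gives $1/\al\leq H+1$. So the order $n_0$ of $G$ satisfies $n_0=O(L)=O(h'+p)=O(2^{p/2})$, with constants independent of $p_0$. Hence $2^p\geq256\,n_0(p+1)$ when $p_0$ is large enough. Fix such a $p_0$.

Lemma~\ref{lem:game} now gives a game with $|v_\la-\al|\leq\la$, with $N-1<9d$ entries without a star, and of order at most
\[N+(2+\ep)\frac L{\log L}+C_\ep\sqrt{NL}+\frac1\al+O(p^3)\,.\]
Since $L\geq\max(h,N)$,
\[\frac L{\log L}\leq\frac h{\log h}+O\big(N+p+\log(1/\al)\big)\,.\]
The contribution $O(\log(1/\al))$ is at most $\ep/\al$ plus a constant depending on $\ep$. Finally, $L=O(h')$ and $p=O(\log h')$, so each of $N$, $p^3$ and $\sqrt{NL}$ is $O(\sqrt{Nh'})=O(\sqrt{d\log H+d^2\log d})$. This proves Theorem~\ref{thm:upper}.\hfill$\square$

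\subsection{Proof of Theorem \ref{thm:sharp}}
Write $h=\log H$. If $\al$ has height exactly $H\geq16$, Theorem~\ref{thm:lower} gives $2h\leq n(\al)\log(16n(\al))$. Considering separately $n(\al)\leq h$ and $n(\al)>h$, we obtain
\begin{equation}\label{eq:lower}
n(\al)\geq\frac{2h}{\log(16h)}\,.
\end{equation}

\paragraph{Part (a).} The assumption on $d$ gives $\sqrt{dh+d^2\log d}=o(h/\log h)$. So Theorem~\ref{thm:upper} matches \eqref{eq:lower}.

\paragraph{Part (b).} The upper bound follows from Theorem~\ref{thm:upper}, because $d\log d\leq h$. For the lower bound we may assume $H\geq6400$, since otherwise $H$ and $d$ are bounded and $\al=\frac12$ suffices. Let $q$ be the largest odd integer not exceeding $H$. The number $(q-1)/(2q)\in[\frac13,\frac23]$ has height $q$, so by \eqref{eq:lower} the maximum is at least a constant times $h/\log h$. This settles the case $d=1$.

For $d\geq2$ we also count. Let $K$ be the largest odd integer not exceeding $H/5$, and consider the polynomials
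\[t^d+2K(2t-1)+2\sum_{i=1}^{d-1}c_it^i,\qquad c_i\in\ZZ\cap[0,K/8]\,.\]
Their coefficients are at most $H$ in absolute value, and they are irreducible by Eisenstein's criterion at $2$. Each is negative at $\frac13$ and positive at $\frac23$. They thus provide at least $(H/80)^{d-1}\geq H^{(d-1)/2}$ distinct numbers of degree $d$ in $[\frac13,\frac23]$.

Duplicating actions does not change the value, so binary games of order at most $n$ have at most $4^{n^2}$ limit values. Therefore one of these numbers satisfies $n(\al)\geq\frac12\sqrt{(d-1)h}$.

\paragraph{Part (c).} The lower bound follows from Theorem~\ref{thm:lower} and \eqref{eq:lower}; for heights below $16$, the term $h/\log h$ equals $2$. For the upper bound, by Theorem~\ref{thm:upper} it suffices to estimate $\sqrt{dh}$. If $h\leq d^2$, then $dh\leq\mu^2\log h\leq2\mu^2\log d$. If $h>d^2$, then $\sqrt{dh}\leq h^{3/4}=O(\mu)$.\hfill$\square$

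\section{Discussion}
\begin{itemize}
\item Finitely many additional rational payoffs do not improve the constant $2$ in Theorem~\ref{thm:sharp}(a). If the payoffs lie in $\{0,\frac1K,\dots,1\}$, the proof of Theorem~\ref{thm:lower}, applied to $KW_\la(z)$, bounds the height by $(16K^2n)^{n/2}$. For fixed $K$ this gives the same asymptotics. Up to scaling, the example of \cite{OB23} has $K=2$.
\item The constants in Theorem~\ref{thm:upper} are large, and we have not tried to optimize them. What is the exact value of $n(\al)$ for simple irrational numbers such as $1/\sqrt2$?
\item The proof of Lemma~\ref{lem:eigen} is an existence argument. Can a game satisfying the bound of Theorem~\ref{thm:upper} be computed in time polynomial in that bound?
\end{itemize}

\end{document}
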